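\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,vmargin=3cm,hmargin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{Ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bk}{{\bar\kappa}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[On the limits of adaptation in non-parametric regression]{On the limits of adaptation in non-parametric regression under moment assumptions}
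\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which deviation bounds a single regression estimator can satisfy when the smoothness of the regression function, the noise level and the number of finite moments of the noise are unknown. For an arbitrary collection of such models, we give a condition on the prescribed accuracies that is necessary and sufficient up to constant factors. Besides the minimax rate of each model, it involves a rate formed from the signal of one model and the noise of another. As a consequence, either the smoothness or the noise may be unknown at no cost, but not both. With only a finite variance, no scale-equivariant estimator has better pointwise guarantees than a deterministic bandwidth, and even bounded noise restricts adaptation. We also solve the problem when the estimator may fail on a small part of the space, and find exactly when adaptation is possible in $L_q$, up to logarithmic factors.
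\end{abstract}

\maketitle

\section{Introduction}

\subsection{Setting and main results}

Consider a random pair $(X,Y)$ with law $Q$, where $X$ has law $\mu$ on $S=[0,1]^d$ and
\[
Y=r(X)+\varepsilon,\qquad \E[\varepsilon\mid X]=0 .
\]
We want to estimate $r$ from $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

Ben-Hamou and Guyader~\cite{BG} proved that a bounded conditional variance is enough to estimate a Lipschitz function with the same deviation bounds as under Gaussian noise. Their estimators are tuned with the parameters of the model. They ask whether the tuning can be left to the data, and note that this looks harder than for the $L_2$ risk, where sample splitting works. We answer a general form of this question.

Fix an integer $s\geq1$ and a number $\rho\in(0,1]$. We use the supremum norm on $\R^d$ and write $|A|$ for Lebesgue measure. A \emph{model} is a quadruple $\theta=(\beta,L,p,\sigma)$ with $\beta\in(0,s]$, $p\in(1,\infty]$ and $L,\sigma>0$.

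\begin{Ass}
The class $\cF_\theta$ consists of the laws $Q$ with the following properties.
\begin{enumerate}
\item[(i)] $\mu(A)\geq\rho|A|$ for every Borel set $A\subset S$.
\item[(ii)] $\E[|\varepsilon|^p\mid X]\leq\sigma^p$ almost surely. For $p=\infty$, this means $|\varepsilon|\leq\sigma$.
\item[(iii)] For each $x\in S$, there is a polynomial $P_x$ of degree less than $\beta$ such that $|r(y)-P_x(y)|\leq L\|y-x\|^\beta$ for all $y\in S$.
\end{enumerate}
\end{Ass}

The model of~\cite{BG}, on the cube, is $\beta=L=1$ and $p=2$. Throughout the paper, the confidence level $\delta$ satisfies
\begin{equation}\label{eq:range}
0<\delta\leq\delta_0\wedge\frac1{\ln n}\qquad\text{and}\qquad N:=\frac{\rho n}{\ln(1/\delta)}\geq K ,
\end{equation}
where $\delta_0$ and $K$ depend only on $d$ and $s$. So do the constants $c,C>0$, whose values may change from line to line. Constants written $c_\rho,C_\rho$ may also depend on $\rho$. Set
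\[
h_0=N^{-1/d},\qquad \kappa=1-\frac1p,\qquad \bk=\kappa\wedge\frac12 ,
\]
and use primes for the parameters of a second model $\theta'$. Two rates will appear:
\begin{align*}
\psi(\theta)&=\min_{h_0\leq h\leq1}\left\{Lh^\beta+\sigma(Nh^d)^{-\bk}\right\},\\
\chi(\theta,\theta')&=\min_{h_0\leq h\leq1}\left\{Lh^\beta+\sigma'(Nh^d)^{-\kappa'}\right\}.
\end{align*}
The first is the minimax rate of $\cF_\theta$. For $p\geq2$ and $L=\sigma=1$, it is of order $N^{-\gamma_\beta}$, where $\gamma_\beta=\beta/(2\beta+d)$. We call the second the \emph{cross rate}. For $p'\leq2$, it is the minimax rate of the hybrid model with the signal of $\theta$ and the noise of $\theta'$.

Let $\Theta$ be any set of models, and let $t_\theta>0$ be the accuracy that we ask for under $\theta$. The family $(t_\theta)_{\theta\in\Theta}$ is \emph{attainable} if a single estimator $\hat r_n$ satisfies
\begin{equation}\label{eq:point}
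\P\left(|\hat r_n(x)-r(x)|>t_\theta\right)\leq\delta\qquad\text{for all }\theta\in\Theta,\ Q\in\cF_\theta,\ x\in S .
\end{equation}
The estimator may depend on $\delta$ and on the family, but it is not told which model holds. Our main result describes all attainable families.

\begin{theorem}\label{thm:main}
Consider the conditions
\begin{equation}\label{eq:cond}
t_\theta\geq\psi(\theta)\qquad\text{and}\qquad t_\theta\vee t_{\theta'}\geq\chi(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
\begin{enumerate}
\item[(a)] If $(t_\theta)$ satisfies~\eqref{eq:cond}, then $(Ct_\theta)$ is attainable. When $\delta\leq1/n$, this remains true with $\sup_{x\in S}|\hat r_n(x)-r(x)|$ in~\eqref{eq:point}.
\item[(b)] If $(t_\theta)$ is attainable, then $(C_\rho t_\theta)$ satisfies~\eqref{eq:cond}.
\end{enumerate}
\end{theorem}

If all the models share the same $(p,\sigma)$, then $\chi(\theta,\theta')\leq\psi(\theta)$, so adaptation to the smoothness is free. If they share the same $(\beta,L)$, then $\chi(\theta,\theta')\leq\psi(\theta')$, so adaptation to the noise is free. In this second case the estimator does not use $\rho$ either (Remark~\ref{rem:rho}), which answers the question of~\cite{BG} on the cube.

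When one model is rougher and the other is noisier, the cross rate can exceed both minimax rates. For example, let $\theta=(\beta,1,2,1)$ and $\theta'=(\beta',1,2,\sigma')$, so that $\chi(\theta,\theta')\geq(\sigma'^2/N)^{\gamma_\beta}$. Suppose that an estimator has accuracy $AN^{-\gamma_\beta}$ on $\cF_\theta$ for some constant $A$. Then there is a noise level $\sigma'$, independent of $n$, for which its accuracy on $\cF_{\theta'}$ is no better than $AN^{-\gamma_\beta}$, however large $\beta'$ is.

The obstruction is strongest for guarantees that do not depend on the unit of $Y$. Call a family \emph{homogeneous} if, for every $\lambda>0$, the map $(\beta,L,p,\sigma)\mapsto(\beta,\lambda L,p,\lambda\sigma)$ preserves $\Theta$ and multiplies $t_\theta$ by $\lambda$. An estimator is \emph{scale-equivariant} if multiplying the $Y_i$ by $\lambda$ multiplies it by $\lambda$. The best accuracies of such an estimator form a homogeneous family. Examples are local averaging tuned by least squares cross-validation, and Lepski's method with an empirical variance.

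\begin{corollary}\label{cor:hom}
If a homogeneous family is attainable, there is a deterministic $h\in[h_0,1]$ such that
\begin{equation}\label{eq:hom}
C_\rho t_\theta\geq\psi(\theta)+Lh^\beta+\sigma(Nh^d)^{-\kappa}\qquad\text{for all }\theta\in\Theta .
\end{equation}
Conversely, for each $h\in[h_0,1]$, one scale-equivariant estimator attains $C$ times the right-hand side, for all models at once.
\end{corollary}

For $p\leq2$, the right-hand side is, up to a factor two, the bias--variance bound of a median-of-means estimate with bandwidth $h$. In terms of these guarantees, every equivariant way of choosing the bandwidth is therefore matched by a bandwidth fixed before seeing the data.

Our second theorem shows how the obstruction weakens when the estimator may fail on part of $S$. Say that $(t_\theta)$ is \emph{attainable outside mass $\alpha$} if a single estimator satisfies
\begin{equation}\label{eq:mass}
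\P\left(\mu\{x:|\hat r_n(x)-r(x)|>t_\theta\}>\alpha\right)\leq\delta\qquad\text{for all }\theta\in\Theta,\ Q\in\cF_\theta .
\end{equation}
Let $\chi_\alpha(\theta,\theta')=\chi(\theta,\theta')\wedge\sigma'(N\alpha)^{-\kappa'}$, with $\chi_0=\chi$.

\begin{theorem}\label{thm:mass}
Consider the conditions
\begin{equation}\label{eq:condalpha}
t_\theta\geq\psi(\theta)\qquad\text{and}\qquad t_\theta\vee t_{\theta'}\geq\chi_\alpha(\theta,\theta')\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
\begin{enumerate}
\item[(a)] If $\alpha\in[\delta,1/2]$ and $(t_\theta)$ satisfies~\eqref{eq:condalpha}, then $(Ct_\theta)$ is attainable outside mass $\alpha$.
\item[(b)] If $(t_\theta)$ is attainable outside mass $\delta$, then $(C_\rho t_\theta)$ satisfies~\eqref{eq:condalpha} with $\alpha=\delta$.
\end{enumerate}
\end{theorem}

In particular, one estimator satisfies, for every model $\theta$, every $Q\in\cF_\theta$ and a new point $X\sim\mu$,
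\begin{equation}\label{eq:random}
\P\left(|\hat r_n(X)-r(X)|>C\psi(\theta)+C\sigma\left(\frac{\ln(1/\delta)}{\rho n\delta}\right)^{1-1/p}\right)\leq2\delta .
\end{equation}
The extra term is polynomial in $1/\delta$, as in Chebyshev's inequality. In the model of~\cite{BG} with $\sigma=1$, it is dominated by $\psi(\theta)$ exactly when $\delta\gtrsim N^{-d/(d+2)}$.

Finally, we explain why the phenomenon is invisible in $L_2$. In the next statement, the ratio $L/\sigma$ is known, and only the unit $\lambda$ and the exponent $\beta$ are not. The $L_q$ norm refers to Lebesgue measure on $S$.

\begin{corollary}\label{cor:Lq}
Let $p\in[2,\infty]$, $q\in[1,\infty]$ and $\cB\subset(0,s]$, and set $u_\beta=d\gamma_\beta/(\beta+d/q)$. There exist estimators $\hat r_n$ and a constant $A$ such that
\[
\P\left(\|\hat r_n-r\|_q>\lambda n^{-\gamma_\beta}(\ln n)^A\right)\longrightarrow0
\]
uniformly over $\beta\in\cB$, $\lambda>0$ and $Q\in\cF_{(\beta,\lambda,p,\lambda)}$ if and only if
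\begin{equation}\label{eq:Lq}
\gamma_{\beta'}\leq(1-u_\beta)\left(1-\frac1p\right)+\frac{u_\beta}q\qquad\text{for all }\beta,\beta'\in\cB .
\end{equation}
\end{corollary}

Condition~\eqref{eq:Lq} always holds for $q\leq2$. For $p=2$ and any $q>2$, it fails once $\beta'$ is large enough compared with $\beta$. For $q=\infty$, it reads
\begin{equation}\label{eq:window}
\gamma_{\beta'}\leq2\left(1-\frac1p\right)\gamma_\beta .
\end{equation}
Thus adaptation cannot improve the exponent of the rate at all under a finite variance, and can at most double it under bounded noise.

\subsection{Related work}

The closest work is~\cite{BG}, which identifies $\psi$ for $\beta=1$ and $p=2$. Adaptation to the smoothness under Gaussian noise goes back to Lepski~\cite{Lepski}; Goldenshluger and Nemirovski~\cite{GN} gave a version based on intersecting confidence intervals. Lepski's logarithmic penalty concerns moments of the error and does not arise at a single confidence level in the range~\eqref{eq:range}. Adaptive procedures for unknown heavy-tailed noise exist when the noise is symmetric or the target is the conditional median, see~\cite{BCZ,CL}. For integrated losses, see~\cite[Chapters 7 and 8]{GKKW} on sample splitting, and~\cite{BM,LN} for recent results under moment assumptions. To our knowledge, the cross rate and the resulting limits on adaptation are new.

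Pairwise conditions are a known feature of the estimation of linear functionals. They appear in the between-class modulus of Cai and Low~\cite{CaiLow}, which builds on~\cite{DL}, and in the work of Juditsky and Nemirovski~\cite{JN} on unions of convex sets. In those adaptive results, the observation scheme is known and the signal class varies. Here the two members of a pair also differ by their noise.

Our lower bound hides a shift of the mean behind rare large values. This device is due to Bahadur and Savage~\cite{BS}, and underlies the limits on mean estimation found by Devroye, Lerasle, Lugosi and Oliveira~\cite{DLLO}; see~\cite{HMN} for confidence intervals. For a single mean at a given confidence level, an unknown variance costs only a constant factor. It is the choice of a bandwidth that makes it expensive. Corollary~\ref{cor:hom} can also be seen as a quantitative counterpart, for centered random noise, of Bakushinskii's theorem~\cite{Bak} that ill-posed problems cannot be regularized against deterministic noise of unknown level.

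The upper bounds borrow three ideas. Quartiles of block means were used as confidence intervals in~\cite{DLLO}, under a regularity assumption that we do not make. Lemma~\ref{lem:select} is a form of Lepski's method. The comparisons of Section~\ref{sec:holdout} are Scheff\'e-type tests, in the spirit of~\cite{DevLug,Gold}.

\subsection{Organization of the paper}

Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:upper} builds a family of estimates from quartiles of block means and derives Theorem~\ref{thm:main}(a). Section~\ref{sec:holdout} adds the hold-out step needed for Theorem~\ref{thm:mass}(a), and Section~\ref{sec:scale} treats homogeneous families. The remaining proofs are in Section~\ref{sec:proofs}.

\section{Lower bound}\label{sec:lower}

In this section, $X$ is uniform on $S$. For $\eta\in(0,1/2]$, let $\zeta$ be independent of $X$, equal to $1$ with probability $1-\eta$ and to $-(1-\eta)/\eta$ otherwise. It is centered. For finite $p$ we have $\E|\zeta|^p\leq2\eta^{1-p}$, so that $\|\zeta\|_p\leq2\eta^{-\kappa}$; this also holds for $p=\infty$. Given a bump $f$, compare
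\[
Y=f(X)\qquad\text{and}\qquad Y=f(X)\zeta .
\]
The first law has a rough signal and no noise. The second has noise and no signal. They produce the same sample unless a rare value of $\zeta$ falls under the bump. This is case (A) of the next lemma; the other two cases are standard.

\begin{lemma}\label{lem:two}
Let $m>0$, let $B\subset S$ and $f:B\to[0,a]$ be measurable, and set $k=n|B|/m$. Let $Q_0$ and $Q_1$ have the same conditional law of $Y$ given $X$ outside $B$. On $B$, assume one of the following.
\begin{enumerate}
\item[(A)] $Y=f(X)\zeta$ under $Q_0$ and $Y=f(X)$ under $Q_1$, where $k\geq1$ and $\eta=1/(16k)$.
\item[(B)] $Y\in\{-\sigma/2,\sigma/2\}$, with conditional mean $0$ under $Q_0$ and $f(X)$ under $Q_1$, where $k\geq1$ and $a\leq\sigma/\sqrt{8k}$.
\item[(C)] $Y=0$ under $Q_0$ and $Y=f(X)$ under $Q_1$, where $k\leq1/4$ and $|B|\leq1/2$.
\end{enumerate}
Then $\P_0(E)+\P_1(E^c)\geq e^{-m/2}/4$ for every event $E$, where $\P_j$ is the law of the sample under $Q_j$.
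\end{lemma}

On $B$, the conditional $L_p$ norm of the noise is at most $32ak^\kappa$ in case (A) and at most $\sigma$ in case (B).

Fix a smooth function $\phi:\R^d\to[0,1]$ with compact support in $(0,1)^d$, equal to $1$ on a set of volume at least $1/2$. For a cube $B$, let $\phi_B$ be the translated and rescaled copy of $\phi$ in $B$, and call $\{\phi_B=1\}$ the \emph{core} of $B$. There is a constant $C_0$ such that, for disjoint cubes $B_j$ of side $h$,
\begin{equation}\label{eq:bump}
a\sum_j\phi_{B_j}\ \text{ satisfies (iii) whenever }\ a\leq Lh^\beta/C_0 .
\end{equation}
Indeed, the derivatives of order $i\leq s$ are bounded by $Cah^{-i}$. With $i=\lceil\beta\rceil-1$ and $u=\|y-x\|/h$, the Taylor remainder of order $i$ is thus at most $Cau^i(u\wedge1)\leq Cau^\beta$.

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(a)] If $\P(|\hat r_n(X)-r(X)|>t)\leq2\delta$ for all $Q\in\cF_\theta$, where $X$ is independent of the sample, then $t\geq c_\rho\psi(\theta)$.
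\item[(b)] If $(t_\theta)$ is attainable, then for all $\theta,\theta'\in\Theta$ and $h\in[h_0,1]$,
\begin{equation}\label{eq:cross}
t_\theta\vee t_{\theta'}\geq c_\rho\min\left\{Lh^\beta,\ \sigma'(Nh^d)^{-\kappa'}\right\}.
\end{equation}
If it is attainable outside mass $\delta$, the same holds whenever, in addition, $h^d\geq5\delta$.
\end{enumerate}
\end{proposition}

Let us deduce part (b) of both theorems. Each of~\eqref{eq:point} and~\eqref{eq:mass}, with $\alpha=\delta$, implies the hypothesis of (a). Hence $t_\theta\geq c_\rho\psi(\theta)$. Next, if $F$ is increasing and $G$ is decreasing, both continuous and positive on $[h_0,1]$, then
\begin{equation}\label{eq:minmax}
\min(F+G)\leq2\max\left\{F(h_0),\ G(1),\ \max(F\wedge G)\right\},
\end{equation}
as one sees by considering whether the graphs cross. Take $F(h)=Lh^\beta$ and $G(h)=\sigma'(Nh^d)^{-\kappa'}$. Since $F(h_0)\leq\psi(\theta)$ and $G(1)\leq\psi(\theta')$, Theorem~\ref{thm:main}(b) follows from~\eqref{eq:cross}.

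For Theorem~\ref{thm:mass}(b), let $h_1=(5\delta)^{1/d}$. If $h_1\leq h_0$ or $F(h_1)\leq G(h_1)$, the maximum of $F\wedge G$ is reached at some $h\geq h_1$ and the same argument applies. Otherwise, \eqref{eq:cross} at $h_1$ gives $t_\theta\vee t_{\theta'}\geq c_\rho\sigma'(5N\delta)^{-\kappa'}$, which suffices.

\begin{remark}
A polynomial term also arises for the averaged probability in~\eqref{eq:random}. Suppose that $n\delta\geq1$, and that the hypothesis of Proposition~\ref{prop:lower}(a) holds for $(\theta,t)$ and $(\theta',t')$. Apply case (A) with $m=1$ to a cube of volume $60\delta$, and integrate over the core. Since $30e^{-1/2}/4>4$, we obtain $t\vee t'\geq c\min\{L\delta^{\beta/d},\sigma'(n\delta)^{-\kappa'}\}$.
\end{remark}

\section{Quartiles-of-means versions of local polynomial procedures}\label{sec:upper}

\subsection{Two key lemmas}

Set $M=4\lceil120\ln(1/\delta)\rceil$, so that $e^{-M/32}\leq\delta^{15}$ and $M\leq500\ln(1/\delta)$. Split $Mb$ numbers into $M$ consecutive blocks of size $b$. Their \emph{quartile interval} is the closed interval from the $(M/4)$-th smallest to the $(M/4)$-th largest block mean.

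This interval need not contain the expectation. However, it can miss it only by about $\sigma b^{-\kappa}$, whereas its length may be as large as $\sigma b^{-\bk}$. This accounts for the two exponents in $\chi$ and $\psi$.

\begin{lemma}\label{lem:quartile}
Let $Z_1,\dots,Z_{Mb}$ be independent with $\|Z_i-\E Z_i\|_p\leq\sigma$, and let $I$ be their quartile interval. Assume that the expectation of every block mean is within $w$ of $z\in\R$. With probability at least $1-3\delta^{15}$,
\begin{equation}\label{eq:quartile}
\dist(z,I)\leq w+C\sigma b^{-\kappa}\qquad\text{and}\qquad\max_{y\in I}|y-z|\leq w+C\sigma b^{-\bk} .
\end{equation}
Moreover, $\E\max_{y\in I}|y-z|^2\leq C(w+\sigma b^{-\bk})^2$. If the variables $Z_i-\E Z_i$ are symmetric, the first bound in~\eqref{eq:quartile} can be replaced by $w$.
\end{lemma}

The second lemma allows us to work with a guess $a\in2^\Z$ for the accuracy, and to remove the guess afterwards.

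\begin{lemma}\label{lem:select}
Let $\cG$ be a finite set, let $D:\cG^2\to[0,\infty)$, and let $g_a\in\cG$ for each $a\in2^\Z$. Let $\hat g$ minimize
\[
\Gamma(g)=\sup\{a\in2^\Z:D(g,g_a)>a\},\qquad\sup\emptyset=0 .
\]
If $a_0\in 2^\Z$ and $D(g_{a_0},g_a)\leq a$ for all $a\geq a_0$, then $D(\hat g,g_{a_0})\leq a_0$.
\end{lemma}

Indeed, $\Gamma(\hat g)\leq\Gamma(g_{a_0})\leq a_0/2$.

\subsection{Successive projections}

The estimates of this section use only the first $\lceil n/2\rceil$ observations. The others are kept for Section~\ref{sec:holdout}.

Let $J=s^d$. A polynomial of degree less than $s$ in each variable is determined by its values on a product grid of $J$ points. By continuity, there are constants $c_1,C_1$ and disjoint cubes $U_1,\dots,U_J\subset S$ of volume $c_1$ with the following property. For any $x_j\in U_j$ and $x\in S$, the interpolation weights $w_j$ exist and satisfy
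\begin{equation}\label{eq:interp}
\sum_j|w_j|\leq C_1\qquad\text{and}\qquad\sum_jw_jP(x_j)=P(x)\quad\text{for all such polynomials }P .
\end{equation}

Let $\cH=\{1,1/2,\dots,h_{\min}\}$, where $h_{\min}$ is the largest power of $2$ not exceeding $n^{-1/d}$. Then $h_{\min}\leq h_0$, and $\#\cH\leq2/\delta$ by~\eqref{eq:range}.

For $x\in S$ and $h\in\cH$, place rescaled copies of $U_1,\dots,U_J$ in the dyadic cube of side $h$ containing $x$. Let $b_h=b_h(x)$ be the largest integer such that each copy contains at least $Mb_h$ of the $X_i$. For $l\leq Mb_h$, take the $l$-th observation in each copy, with indices $i_1,\dots,i_J$, and interpolate at $x$:
\[
Z_l=\sum_jw_jY_{i_j} .
\]
Given the $X_i$, the variables $Z_l$ are independent. By~\eqref{eq:interp} applied to $P_x$, their means are within $C_1Lh^\beta$ of $r(x)$. Their centered $L_p$ norms are at most $C_1\sigma$. Let $I_h(x)$ be their quartile interval, with $I_h(x)=\R$ if $b_h=0$.

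We now go from the coarsest bandwidth to the finest. Starting from $f_2(x)=0$, define
\[
f_h(x)=\text{the point of }I_h(x)\text{ closest to }f_{2h}(x),\qquad h\in\cH .
\]
These estimates are scale-equivariant and use neither $\theta$ nor $\rho$.

\begin{proposition}\label{prop:proj}
There is a constant $C_2$ such that, for every $\theta$, $Q\in\cF_\theta$ and $x\in S$, with probability at least $1-\delta^{12}$,
\[
|f_h(x)-r(x)|\leq e_\theta(h):=C_2\left\{\psi(\theta)+Lh^\beta+\sigma(Nh^d)^{-\kappa}\right\}\qquad\text{for all }h\in\cH .
\]
If the noise is conditionally symmetric, the last term can be omitted.
\end{proposition}

\begin{remark}
Under symmetric noise, $f_{h_{\min}}$ therefore has accuracy $C\psi(\theta)$ for every $\theta$. This includes heteroscedastic Gaussian noise. The cross rate comes from noise that is skewed and whose law depends on $x$, as is allowed in~\cite{BG}. We make no claim about the smaller classes in which $\varepsilon$ is independent of $X$.
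\end{remark}

\subsection{From $\theta$-dependent to $\theta$-independent estimators}\label{sec:combine}

Suppose that $t_\theta\geq\psi(\theta)$ on $\Theta$. For $a\in2^\Z$, let
\[
h(a)=\max\left\{h\in\cH:\ Lh^\beta\leq a\text{ for all }\theta\in\Theta\text{ with }t_\theta\leq a\right\}.
\]
The set contains $h_{\min}$, because $Lh_{\min}^\beta\leq\psi(\theta)$. This bandwidth keeps the bias below $a$ in every model that asks for accuracy $a$. The cross condition ensures that it also controls the noise in these models.

\begin{lemma}\label{lem:ha}
Assume~\eqref{eq:condalpha} for some $\alpha\in[0,1/2]$. If $t_\theta\leq a$, then
\[
\psi(\theta)\leq a,\qquad Lh(a)^\beta\leq a,\qquad\sigma\big(N(h(a)^d\vee\alpha)\big)^{-\kappa}\leq2^da .
\]
\end{lemma}

We can now prove Theorem~\ref{thm:main}(a). Let $C_3=(2+2^d)C_2$. Define $\hat r_n(x)$ by Lemma~\ref{lem:select}, with
\[
\cG=\{f_h(x):h\in\cH\},\qquad g_a=f_{h(a)}(x),\qquad D(y,y')=\frac{|y-y'|}{2C_3} .
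\]
Let $Q\in\cF_\theta$, and let $a_0$ be the element of $2^\Z$ in $[t_\theta,2t_\theta)$. On the event of Proposition~\ref{prop:proj}, Lemma~\ref{lem:ha} with $\alpha=0$ gives $|g_a-r(x)|\leq C_3a$ for all $a\geq a_0$. Lemma~\ref{lem:select} then gives $|\hat r_n(x)-r(x)|\leq3C_3a_0$. Thus
\begin{equation}\label{eq:strong}
\P\left(|\hat r_n(x)-r(x)|>6C_3t_\theta\right)\leq\delta^{12} .
\end{equation}

For the uniform statement, evaluate $\hat r_n$ at the centers of the $J$ copies of the $U_j$ in each dyadic cube of side $h_{\min}$, and interpolate within the cube. There are at most $2^dJn$ nodes. If $\delta\leq1/n$, then by~\eqref{eq:strong}, with probability at least $1-\delta$, the error is at most $6C_3t_\theta$ at all of them. By~\eqref{eq:interp}, the interpolant then has error at most $C_1(6C_3t_\theta+Lh_{\min}^\beta)\leq Ct_\theta$ on $S$.

\begin{remark}\label{rem:rho}
When $(\beta,L)$ is known and $t_\theta=\psi(\theta)$, one can take for $h(a)$ the largest $h\in\cH$ with $Lh^\beta\leq a$, or $h_{\min}$ if there is none. This agrees with the definition above for $a\geq t_\theta$. The resulting estimator has accuracy $C\psi(\theta)$ and uses none of $\rho$, $\sigma$ and $p$. It is not equivariant, since the known constant $L$ provides a unit for $Y$.
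\end{remark}

\section{Hold-out estimation}\label{sec:holdout}

We now describe the estimator of Theorem~\ref{thm:mass}(a). At a single point, there is no way to tell a narrow bump from noise whose rare values are missing. But if suspect bumps fill a set of mass $\alpha$, we can pool about $n\alpha$ fresh observations from that set, and the rare values have a chance to appear.

Assume that $N\alpha\geq K$; the other case reduces to Theorem~\ref{thm:main}. Call the last $n'=\lfloor n/2\rfloor$ observations the \emph{validation sample}, and set
\[
b=\left\lfloor\frac{\alpha n'}{12M}\right\rfloor,\qquad\ell=Mb,\qquad h_\alpha=\min\{h\in\cH:h^d\geq\alpha\} .
\]
For two functions $f$ and $g$, let $D_j(f,g)$ be the $j$-th largest value of $|f(X_i)-g(X_i)|$ on the validation sample.

For $h,h'\in\cH$, keep the $\ell$ validation points at which $|f_h-f_{h'}|$ is largest. Break ties by index, and list these points by increasing index. Let $I_{h,h'}$ be the quartile interval of the numbers
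\[
\operatorname{sign}\big(f_{h'}(X_i)-f_h(X_i)\big)\,\big(Y_i-f_h(X_i)\big)
\]
at these points, with $\operatorname{sign}(0)=0$. The evidence against $f_h$ is measured by
\[
\Lambda(h)=\max_{h'\in\cH}\dist(0,I_{h,h'}) .
\]

For $a\in2^\Z$, define a function $g_a$ as follows.
\begin{itemize}
\item If $h(a)\geq h_\alpha$, let $g_a=f_{h(a)}$.
\item Otherwise, let $g_a=f_h$, where $h$ is the largest element of $\cH$ with $h\leq h_\alpha$ and $\Lambda(h)\leq C_4a$. If there is none, take $h=h_\alpha$.
\end{itemize}
The estimator $\hat r_n$ is given by Lemma~\ref{lem:select}, with $\cG=\{f_h:h\in\cH\}$ and $D=D_{4\ell}/(2C_5)$. The constants $C_4$ and $C_5$ depend only on $d$ and $s$. They are fixed in Section~\ref{sec:proofholdout}.

\section{Scale-free estimation}\label{sec:scale}

Let us derive Corollary~\ref{cor:hom}. Its converse part is Proposition~\ref{prop:proj}, after rounding $h$ down to $\cH$. For the direct part, Theorem~\ref{thm:main}(b) allows us to assume~\eqref{eq:cond}. Let $h$ be the largest number in $[h_0,1]$ such that $Lh^\beta\leq t_\theta$ for all $\theta\in\Theta$; note that $h_0$ has this property. It remains to show that $\sigma'(Nh^d)^{-\kappa'}\leq t_{\theta'}$ for every $\theta'\in\Theta$.

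If $h=1$, this follows from $t_{\theta'}\geq\psi(\theta')$. Otherwise, take $h'\in(h,1]$ and a model $\theta$ with $Lh'^\beta>t_\theta$. By homogeneity, we can rescale $\theta$ so that $t_\theta=t_{\theta'}$. Then $\chi(\theta,\theta')\leq t_{\theta'}<Lh'^\beta$. The minimum defining $\chi(\theta,\theta')$ is therefore reached below $h'$, and $\sigma'(Nh'^d)^{-\kappa'}\leq t_{\theta'}$. Letting $h'$ decrease to $h$ completes the proof.

Two examples show the size of the effect.

First, let $\beta=1$ and $p=2$, with $L$ and $\sigma$ both unknown. We look for the smallest $R$ such that $(R\psi(\theta))$ is attainable. We have $\psi(\theta)\geq Lh_0+\sigma N^{-1/2}$, and the ratio of the two sides tends to one as $L/\sigma$ tends to $0$ or $\infty$. By Corollary~\ref{cor:hom}, up to constants depending on $d$, $s$ and $\rho$,
\[
R\asymp\min_{h_0\leq h\leq1}\max\left\{h/h_0,\ h^{-d/2}\right\}=N^{1/(d+2)} .
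\]
The price of not knowing the two parameters is polynomial in $N$, although each of them alone costs a constant.

Second, let $p\geq2$ and $L=\sigma=\lambda$, with $\lambda>0$ and $\beta\in[\beta_1,\beta_2]$ unknown. To attain $\lambda N^{-\gamma_\beta}$ up to a constant as $N\to\infty$, it is necessary and sufficient to find $h$ with $h\lesssim N^{-1/(2\beta_1+d)}$ and $(Nh^d)^{-\kappa}\lesssim N^{-\gamma_{\beta_2}}$. This is possible exactly when $\gamma_{\beta_2}\leq2\kappa\gamma_{\beta_1}$. So~\eqref{eq:window} also governs pointwise deviations, with no logarithmic loss.

\section{Proofs}\label{sec:proofs}

We take $\delta_0$ small enough whenever needed. We use Chernoff's bound in the following form: a binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$.

\subsection{Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
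(A) We may assume that $\P_1(E)\geq1/2$. Let $n_B$ be the number of $X_i$ in $B$. By Markov's inequality, $\P_1(E,\,n_B\leq4n|B|)\geq1/4$. A sample from $Q_0$ is obtained from a sample from $Q_1$ by multiplying the responses in $B$ by independent copies of $\zeta$. This leaves the sample unchanged with conditional probability at least $(1-\eta)^{n_B}\geq e^{-2\eta n_B}$. Hence
\[
\P_0(E)\geq\tfrac14e^{-8\eta n|B|}=\tfrac14e^{-m/2} .
\]

(B) Bounding the Kullback--Leibler divergence of one observation by its chi-square divergence gives $\mathrm{KL}(\P_1,\P_0)\leq4n|B|a^2/\sigma^2\leq m/2$. We conclude by the Bretagnolle--Huber inequality $\P_0(E)+\P_1(E^c)\geq\frac12e^{-\mathrm{KL}(\P_1,\P_0)}$, see~\cite[Lemma 2.6]{Tsy}.

(C) The two laws agree on the event that no $X_i$ falls in $B$. Its probability is $(1-|B|)^n\geq e^{-2n|B|}\geq e^{-m/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
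We use Lemma~\ref{lem:two} with $m=\ln(1/\delta)$. For a cube of side $h$, this gives $k=Nh^d/\rho$.

(a) Given $h\in(0,1]$, place $\lfloor1/h\rfloor^d$ disjoint open cubes $B_j$ of side $h$ in $S$. Their cores have total volume at least $2^{-d-1}$. Choose $a>0$ and one of the three cases of the lemma whose conditions are met. For a vector $\omega$ of zeros and ones, let $Q^\omega$ follow $Q_{\omega_j}$ on $B_j$, with $f=a\phi_{B_j}$, and let $Y=0$ elsewhere. The regression function is $a\sum_j\omega_j\phi_{B_j}$.

Suppose that all the $Q^\omega$ belong to $\cF_\theta$ and that $t<a/2$. For $x$ in the core of $B_j$, pair the vectors $\omega$ that differ only at $j$, and apply the lemma to $E=\{\hat r_n(x)>a/2\}$. The average over $\omega$ of $\P(|\hat r_n(x)-r(x)|>t)$ is at least $\sqrt\delta/8$. Integrating in $x$ gives $2\delta\geq2^{-d-4}\sqrt\delta$, which is false for $\delta\leq\delta_0$. Therefore $t\geq a/2$ whenever all the $Q^\omega$ are in $\cF_\theta$.

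Using~\eqref{eq:bump}, with case (A) if $p\leq2$ and case (B) if $p>2$, we obtain
\[
t\geq c_\rho\min\left\{Lh^\beta,\ \sigma(Nh^d)^{-\bk}\right\}\qquad\text{for all }h\in[h_0,1] .
\]
Case (C) with $h^d=\rho/(4N)$ gives $t\geq c_\rho Lh_0^\beta$. Finally, constants satisfy (iii) for every $L$. So cases (A) and (B), with $B=S$ and $f\equiv a$, give $t\geq c_\rho\sigma N^{-\bk}$. The claim follows from~\eqref{eq:minmax}.

(b) Apply case (A) to one cube $B$ of side $h$, with $Y=0$ outside $B$, $f=a\phi_B$ and
\[
a=\min\left\{Lh^\beta/C_0,\ \sigma'k^{-\kappa'}/32\right\}.
\]
Then $Q_1\in\cF_\theta$ and $Q_0\in\cF_{\theta'}$. Suppose that $t_\theta\vee t_{\theta'}<a/2$. At a point of the core, $\hat r_n$ cannot be both within $t_\theta$ of $a$ and within $t_{\theta'}$ of $0$. The two events of success in~\eqref{eq:point} are thus disjoint. So are those in~\eqref{eq:mass} when $\alpha=\delta$ and $h^d\geq5\delta$, since the core then has mass greater than $2\delta$. In both cases, the lemma gives $2\delta\geq\sqrt\delta/4$, a contradiction.
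\end{proof}

\subsection{Proofs from Section~\ref{sec:upper}}\label{sec:proofupper}

\begin{proof}[Proof of Lemma~\ref{lem:quartile}]
Let $\xi_1,\dots,\xi_b$ be the centered variables of one block, and let $\bar\xi$ be their average. With $\bar p=p\wedge2$, the von Bahr--Esseen inequality~\cite{vBE} states that $\E|\sum\xi_i|^{\bar p}\leq2\sum\E|\xi_i|^{\bar p}$. Hence $\P(|\bar\xi|>u\sigma b^{-\bk})\leq2/u$ for $u\geq1$. If a point of $I$ is farther than $w+u\sigma b^{-\bk}$ from $z$, this event occurs in at least $M/4$ blocks. Therefore
\[
\P\Big(\max_{y\in I}|y-z|>w+u\sigma b^{-\bk}\Big)\leq2^M(2/u)^{M/4}=(32/u)^{M/4} .
\]
Taking $u=64$ proves the second bound in~\eqref{eq:quartile}, with failure probability at most $\delta^{15}$. Since $M\geq12$, integration gives the bound on the second moment.

For the first bound, we claim that
\begin{equation}\label{eq:anti}
\P\left(\bar\xi\leq C\sigma b^{-\kappa}\right)\geq3/8 .
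\end{equation}
Let $\tau=\sigma(32b)^{1/p}$ and $\xi_i'=\xi_i\ind_{|\xi_i|\leq\tau}$. The moment assumption gives
\[
\P(\xi_i\neq\xi_i'\text{ for some }i)\leq\frac1{32}\qquad\text{and}\qquad\sum_i|\E\xi_i'|\leq\frac\tau{32} .
\]
Let $T=\sum_i(\xi_i'-\E\xi_i')$, and let $V$ be its variance. The summands are bounded by $2\tau$. If $\sqrt V\geq200\tau$, the Berry--Esseen theorem~\cite[Section XVI.5]{Feller} yields
\[
\left|\P(T\leq0)-\frac12\right|\leq\frac{6\sum_i\E|\xi_i'-\E\xi_i'|^3}{V^{3/2}}\leq\frac{12\tau}{\sqrt V}\leq\frac1{16} .
\]
Otherwise, Chebyshev's inequality gives $\P(T\leq400\tau)\geq3/4$. In both cases,
\[
\P\Big(\sum_i\xi_i\leq401\tau\Big)\geq\frac7{16}-\frac1{32}\geq\frac38 .
\]
As $\tau/b\leq32\sigma b^{-\kappa}$, this proves~\eqref{eq:anti}. For symmetric variables, \eqref{eq:anti} holds with $C=0$.

By~\eqref{eq:anti} and Hoeffding's inequality, with probability at least $1-e^{-M/32}$, at least $M/4$ block means are at most $z+w+C\sigma b^{-\kappa}$. The same then holds for the left end of $I$. Applying this to $-Z_i$ bounds the right end from below and finishes the proof.
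\end{proof}

Before proving Proposition~\ref{prop:proj}, we control the block sizes. Fix $K=18000/c_1$, write $k_h=Nh^d/K$, and call $h\in\cH$ \emph{regular} if $k_h\geq1$. By~\eqref{eq:range}, $h=1$ is regular. At scale $h$, the expected number of observations in each of the $J$ small cubes is at least $c_1\rho nh^d/2\geq8Mk_h$. Chernoff's bound gives
\begin{equation}\label{eq:count}
\P\left(b_h(x)<k_h\right)\leq Je^{-Mk_h}\qquad\text{for regular }h .
\end{equation}
Let $h^\star$ be the smallest regular element of $\cH$ that is not below a given minimizer in the definition of $\psi(\theta)$. It exceeds this minimizer by a factor of at most $2K^{1/d}$, so
\begin{equation}\label{eq:oracle}
L(h^\star)^\beta+\sigma\big(N(h^\star)^d\big)^{-\bk}\leq C\psi(\theta) .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:proj}]
Use~\eqref{eq:count} at every regular scale. Given the $X_i$, use Lemma~\ref{lem:quartile} at every scale with $b_h\geq1$. If $h$ is not regular, then either $I_h(x)=\R$ or $b_h\geq1>k_h$. So, outside an event of probability $(2/\delta)(J+3)\delta^{15}\leq\delta^{12}$,
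\begin{align*}
\dist(r(x),I_h(x))&\leq C\left\{Lh^\beta+\sigma(Nh^d)^{-\kappa}\right\}&&\text{for all }h\in\cH,\\
|f_h(x)-r(x)|&\leq C\left\{Lh^\beta+\sigma(Nh^d)^{-\bk}\right\}&&\text{for all regular }h .
\end{align*}
The projection of $y$ on a closed interval $I$ lies between $y$ and any point of $I$. Its distance to $z$ is therefore at most $|y-z|\vee\dist(z,I)$, so errors do not add up along the projections. Given $h$, apply this at each step from the regular scale $h'=h\vee h^\star$ down to $h$. We get
\[
|f_h(x)-r(x)|\leq C\left\{Lh'^\beta+\sigma(Nh'^d)^{-\bk}+\sigma(Nh^d)^{-\kappa}\right\},
\]
and we conclude by~\eqref{eq:oracle}. If the noise is symmetric, so are the centered $Z_l$, and the last term does not appear.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ha}]
Only the third inequality needs proof. Write $h=h(a)$. If $h=1$, its left-hand side is $\sigma N^{-\kappa}\leq\psi(\theta)$. Otherwise, by maximality of $h$, some $\theta'\in\Theta$ has $t_{\theta'}\leq a$ and $L'(2h)^{\beta'}>a$. By~\eqref{eq:condalpha}, either $\sigma(N\alpha)^{-\kappa}\leq a$ and we are done, or $\chi(\theta',\theta)\leq a$. In the latter case, a minimizer $h'$ for $\chi(\theta',\theta)$ satisfies $L'h'^{\beta'}\leq a$, so $h'<2h$. Hence $\sigma(Nh^d)^{-\kappa}\leq2^d\sigma(Nh'^d)^{-\kappa}\leq2^da$.
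\end{proof}

\subsection{Proofs from Section~\ref{sec:holdout}}\label{sec:proofholdout}

The validation step takes averages, so we need to control the size of $f_h$ where it fails. Let $\Omega=\{b_1\geq1\}$. This event does not depend on $x$, and $\P(\Omega^c)\leq J\delta^{15}$ by~\eqref{eq:count}.

\begin{lemma}\label{lem:moment}
For $Q\in\cF_\theta$, $x\in S$ and regular $h$,
\[
\E\left[(f_h(x)-r(x))^2\ind_\Omega\right]\leq C\left\{Lh^\beta+\sigma(Nh^d)^{-\bk}\right\}^2 .
\]
\end{lemma}

\begin{proof}
On $\Omega$, let $H$ be the smallest element of $\cH\cap[h,1]$ with $b_H\geq1$. It depends only on the $X_i$, and $f_h(x)\in I_H(x)$. By Lemma~\ref{lem:quartile}, the left-hand side is at most
\[
C\,\E\left[\big(L^2H^{2\beta}+\sigma^2b_H^{-2\bk}\big)\ind_\Omega\right].
\]
By~\eqref{eq:count}, $\P(\Omega,\,H>2^jh)\leq Je^{-2^j}$ for $j\geq0$, so $\E[H^{2\beta}\ind_\Omega]\leq Ch^{2\beta}$. The same inequality gives $\E[b_H^{-2\bk}\ind_\Omega]\leq k_h^{-2\bk}+Je^{-k_h}\leq Ck_h^{-2\bk}$.
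\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mass}(a)]
Suppose first that $N\alpha<K$. Then
\[
\chi(\theta,\theta')\leq Lh_0^\beta+\sigma'\leq t_\theta+K\sigma'(N\alpha)^{-\kappa'} ,
\]
so $((1+K)t_\theta)$ satisfies~\eqref{eq:cond}. The result follows from~\eqref{eq:strong}, Fubini's theorem and Markov's inequality.

Now let $N\alpha\geq K$. Then $h_\alpha$ is regular, $\alpha\leq h_\alpha^d\leq2^d\alpha$, and
\[
b\geq1,\qquad b\geq\frac{\alpha n'}{24M}\geq cN\alpha .
\]
Fix $Q\in\cF_\theta$ and $a_0\in2^\Z\cap[t_\theta,2t_\theta)$. Set $h^\circ=h^\star\wedge h_\alpha$, $f^\circ=f_{h^\circ}$ and $e^\circ=e_\theta(h^\circ)$. Below, the index $i$ runs over the validation sample.

\smallskip
\emph{Step 1: a good event.} With probability at least $1-C\delta^3$, the following three statements hold.
\begin{enumerate}
\item[(E1)] For each $h\in\cH$, fewer than $\ell$ indices satisfy $|f_h(X_i)-r(X_i)|>e_\theta(h)$.
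\item[(E2)] $\sum_i\big(|f^\circ(X_i)-r(X_i)|-e^\circ\big)_+\leq be^\circ$.
\item[(E3)] For each $h\in\cH$, the interval $I_{h^\circ,h}$ satisfies~\eqref{eq:quartile} with $z=0$ and $w=2e^\circ$.
\end{enumerate}
By Proposition~\ref{prop:proj} and Markov's inequality, (E1) fails with probability at most $(2/\delta)n'\delta^{12}/\ell\leq48\delta^{10}$.

For (E2), note that
\[
L(h^\circ)^\beta+\sigma\big(N(h^\circ)^d\big)^{-\bk}\leq C\delta^{-1/2}\psi(\theta) .
\]
This follows from~\eqref{eq:oracle} and, when $h^\circ=h_\alpha$, from $\sigma N^{-\bk}\leq\psi(\theta)$ and $\alpha\geq\delta$. Proposition~\ref{prop:proj}, Lemma~\ref{lem:moment} and the Cauchy--Schwarz inequality then give
\[
\E\left[\big(|f^\circ(x)-r(x)|-e^\circ\big)_+\ind_\Omega\right]\leq C\delta^5e^\circ\qquad\text{for all }x\in S .
\]
So (E2) fails with probability at most $\P(\Omega^c)+C\delta^5n'/b\leq C\delta^3$.

For (E3), condition on the first half of the sample and on all the $X_i$. Under (E2), the average of $|f^\circ-r|$ over any $b$ validation points is at most $2e^\circ$. Lemma~\ref{lem:quartile} therefore applies to each of the at most $2/\delta$ intervals.

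\smallskip
\emph{Step 2: two properties of $\Lambda$.} On the good event,
\begin{align}
\Lambda(h^\circ)&\leq2e^\circ+C\sigma(N\alpha)^{-\kappa},\label{eq:accept}\\
D_\ell(f_h,f^\circ)&\leq\Lambda(h)+2e^\circ+C\sigma(N\alpha)^{-\bk}\qquad\text{for all }h\in\cH .\label{eq:reject}
\end{align}
The first is immediate from (E3). For the second, let $Z_i$ be the numbers that define $I_{h^\circ,h}$. The interval $I_{h,h^\circ}$ is built on the same points and blocks, from the numbers
\[
|f_h(X_i)-f^\circ(X_i)|-Z_i\geq D_\ell(f_h,f^\circ)-Z_i .
\]
Hence $\Lambda(h)\geq\min I_{h,h^\circ}\geq D_\ell(f_h,f^\circ)-\max I_{h^\circ,h}$, and we use (E3) again.

\smallskip
\emph{Step 3: accuracy of $g_a$.} We claim that, on the good event and for all $a\geq a_0$,
\begin{equation}\label{eq:ga}
\#\left\{i:|g_a(X_i)-r(X_i)|>C_5a\right\}<2\ell .
\end{equation}
If $h(a)\geq h_\alpha$, Lemma~\ref{lem:ha} gives $e_\theta(h(a))\leq C_3a$, and (E1) applies.

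If $h(a)<h_\alpha$, the lemma gives $\sigma(N\alpha)^{-\kappa}\leq2^da$. Together with~\eqref{eq:oracle}, this shows that $e^\circ\leq Ca$. By~\eqref{eq:accept}, we get $\Lambda(h^\circ)\leq C_4a$ for a suitable constant $C_4$, which we now fix. If $h^\circ=h_\alpha$, it follows that $g_a=f^\circ$, and (E1) applies. Otherwise $h^\star<h_\alpha$, so that $\sigma(N\alpha)^{-\bk}\leq C\psi(\theta)$ by~\eqref{eq:oracle}. The bandwidth selected for $g_a$ satisfies $\Lambda(h)\leq C_4a$, so~\eqref{eq:reject} yields $D_\ell(g_a,f^\circ)\leq Ca$. Combining this with (E1) for $f^\circ$ proves~\eqref{eq:ga} for a suitable $C_5$.

\smallskip
\emph{Step 4: conclusion.} By~\eqref{eq:ga}, $D_{4\ell}(g_{a_0},g_a)\leq2C_5a$ for all $a\geq a_0$. Lemma~\ref{lem:select} gives $D_{4\ell}(\hat r_n,g_{a_0})\leq2C_5a_0$, and so
\[
\#\left\{i:|\hat r_n(X_i)-r(X_i)|>3C_5a_0\right\}<6\ell\leq\alpha n'/2 .
\]
Now condition on the first half of the sample, and consider any $f_h$ with $\mu\{|f_h-r|>3C_5a_0\}>\alpha$. The corresponding count is below $\alpha n'/2$ with probability at most $e^{-\alpha n'/8}\leq e^{-M}$. Since $\hat r_n$ is one of the $f_h$,
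\[
\P\left(\mu\{|\hat r_n-r|>6C_5t_\theta\}>\alpha\right)\leq C\delta^3+(2/\delta)e^{-M}\leq\delta .\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:Lq}}

\emph{Necessity.} Suppose that~\eqref{eq:Lq} fails for $(\beta,\beta')$. Choose $u\in(0,u_\beta)$ such that $\gamma_{\beta'}>(1-u)\kappa+u/q$, and let $h^d=n^{-u}$. Apply Lemma~\ref{lem:two}(A) with $m=1$ to a cube $B$ of side $h$, with $f=\phi_B$ and $Y=0$ outside $B$. Then $Q_1$ belongs to the model with exponent $\beta$ and unit $\lambda_1=C_0h^{-\beta}$. The law $Q_0$ belongs to the model with exponent $\beta'$ and unit $\lambda_0=32(nh^d)^\kappa$.

The two regression functions are at $L_q$ distance at least $h^{d/q}/2$. By the choice of $u$, both $\lambda_1n^{-\gamma_\beta}$ and $\lambda_0n^{-\gamma_{\beta'}}$ are smaller than this distance by a power of $n$. For large $n$, the two events of success are disjoint. By the lemma, their probabilities cannot both tend to one.

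\smallskip
\emph{Sufficiency.} Take $\delta=1/n$ with $n$ large. For $\alpha\in[1/n,1/2]$ and $\theta=(\beta,\lambda,p,\lambda)$, set
\[
t_\theta=2\lambda N^{-\gamma_\beta}\alpha^{-1/q}\geq\psi(\theta) .
\]
We check the cross condition for a pair $\theta,\theta'$. Let $h^d=N^{-u_\beta}$, so that $h\in[h_0,1]$ and $h^{\beta+d/q}=N^{-\gamma_\beta}$. Condition~\eqref{eq:Lq} says that $h^{d/q}(Nh^d)^{-\kappa}\leq N^{-\gamma_{\beta'}}$. If $\alpha\leq h^d$, then
\[
\chi(\theta,\theta')\leq h^{-d/q}\left(\lambda N^{-\gamma_\beta}+\lambda'N^{-\gamma_{\beta'}}\right)\leq t_\theta\vee t_{\theta'} .
\]
If $\alpha>h^d$, observe that $v\mapsto v^{1/q}(Nv)^{-\kappa}$ is monotone. It is at most $N^{-\gamma_{\beta'}}$ at $v=h^d$, and also at $v=1$ because $\kappa\geq1/2$. Hence $\lambda'(N\alpha)^{-\kappa}\leq t_{\theta'}$. So~\eqref{eq:condalpha} holds for every $\alpha$, and~\eqref{eq:cond} holds for $\alpha=1/n$.

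The uniform part of Theorem~\ref{thm:main}(a), applied to the family with $\alpha=1/n$, provides an estimator $\tilde r_0$. This settles the case $q=\infty$. For finite $q$, Theorem~\ref{thm:mass}(a) also provides an estimator $\tilde r_j$ for each $\alpha=2^{-j}$ with $1\leq j\leq\log_2n$. For a bounded function $f$, let $\Delta(f)$ be the smallest $T\geq0$ such that
\[
\|f-\tilde r_0\|_\infty\leq Tn^{1/q}\qquad\text{and}\qquad\left|\left\{|f-\tilde r_j|>T2^{j/q}\right\}\right|\leq2^{-j}/\rho\quad\text{for all these }j .
\]
With probability at least $1-(1+\log_2n)/n$, we have $\Delta(r)\leq T^\star:=C\lambda N^{-\gamma_\beta}$.

The functional $\Delta$ is $1$-Lipschitz for the supremum norm. Among $\tilde r_0$ and the polynomials with rational coefficients, let $\hat r_n$ be the first function that minimizes $\Delta$ up to a factor two. It exists, since a zero infimum forces $\Delta(\tilde r_0)=0$. As $r$ is continuous, $\Delta(\hat r_n)\leq2\Delta(r)$. On the event above, we obtain
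\[
\|\hat r_n-r\|_\infty\leq3T^\star n^{1/q}\qquad\text{and}\qquad\left|\left\{|\hat r_n-r|>3T^\star2^{j/q}\right\}\right|\leq2^{1-j}/\rho .
\]
Summing over the levels $j$ gives $\|\hat r_n-r\|_q\leq C_\rho T^\star(\ln n)^{1/q}$. Since $N=\rho n/\ln n$, the result follows.\qed

\end{document}
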